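# On the Order of Hidden Objectives in Supervised Deep Learning Without Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden layer can be trained without backpropagation by giving it an objective of its own. Duan, Yu, Chen and Principe showed that, in kernel networks, an objective on pairs of examples loses nothing against end-to-end training if the layer can reach an ideal representation. We determine what such a guarantee costs when it cannot. An objective has *order* $r$ if it examines the activations of $r$ examples at a time. It may use the whole training set and arbitrary targets. Suppose that $D$ Gaussian kernel layers, of any widths and each of norm at most $A\ge10$, lie above the hidden layer, and put $\Lambda=A^D$. We prove that the least order guaranteeing a near-optimal network for every hidden class is $\Lambda^{2-o(1)}$, uniformly in $A$ and $D$. For fixed $A$ it is $\Theta(A^{2D})$. This order is achieved by training a disposable copy of the upper layers on each batch, so in the worst case there is essentially no cheaper substitute for those layers. Below the threshold, an objective can fail to prefer a representation with zero loss to one on which no upper network does appreciably better than a constant. In deep networks, objectives built from kernel values fail in this way even on a sparsely connected linear layer trained by stochastic gradient descent from a random initialization.

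## 1 Introduction

A feedforward network can be cut into a hidden module and the layers above it. Backpropagation (BP) trains the two parts together (Rumelhart et al., 1986). A layer-wise method first trains the module on a *hidden objective* that does not refer to the weights above it, and then freezes it. The method matches end-to-end training if the chosen module can be completed to a minimizer of the network's objective.

Duan et al. (2018) made this program precise for networks whose units are kernel machines. They sought a hidden objective whose minimizer is an optimal module, without assumptions on the class from which the module is drawn, and proposed one that compares examples in pairs. Their theorems apply when the class contains an *ideal* module. Such a module sends all examples with the same label to one point of the feature space, and puts the two resulting points as far apart as the kernel allows. A class of limited capacity need not contain one. Duan and Príncipe (2021) identify this as a limitation of the theory, along with the shortage of guarantees beyond two modules.

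The natural response is to look for a better objective, with other targets, another normalization, triples in place of pairs, or large contrastive batches. We ask how far this search has to go. Our measure is the number of examples whose activations the objective considers jointly. Borrowing a term from Minsky and Papert (1969), we call it the order.

We answer the question at every depth. With $D$ layers of norm $A$ above the module, order $O(A^{2D})$ suffices, because a batch of that size is enough to train the upper layers themselves. Our main result is that essentially no smaller order does. The exponent is already sharp when the only layer above is a support vector machine, and the order is exponential in the depth in general. The loss below the threshold is as large as possible: the optimal hinge loss is $0$, while the selected module forces a loss close to $1$, which is the loss of the zero function.

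Three further results show that this is not an artifact of the formulation. The failure occurs with overwhelming probability under ordinary gradient training of an ordinary parametric layer. For objectives that are sums over batches, it occurs at width linear in the depth. Finally, an auxiliary classifier of substantially lower complexity than the upper layers can give the perfect module at most a vanishing advantage over the useless one. All proofs are in the Appendix.

## 2 Setting and Notations

The training set is $S=\{(x_i,y_i)\}_{i=1}^N$ with $y_i\in\{\pm1\}$, and $\mathbb E_S$ denotes the average over it. A *module* is any map $F$ from the inputs to $\mathbb R^d$. Its *activations* are $z_i=F(x_i)$.

We use the Gaussian kernel $k(z,z')=e^{-\|z-z'\|^2/2}$, with feature map $\phi$ and reproducing kernel Hilbert space $H$, in every dimension. A *kernel layer* is a map $z\mapsto W\phi(z)+b$ into some $\mathbb R^{d'}$. Its norm is $\|W\|_{\mathrm{HS}}=(\sum_j\|w_j\|_H^2)^{1/2}$, where the $w_j$ are the weights of its units.

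Fix $A\ge10$ and $D\ge1$, and write $\Lambda=A^D$. Let $\mathbb G_D$ be the set of real-valued compositions of $D$ kernel layers of norm at most $A$, with arbitrary widths and biases. With the hinge loss $\ell(t)=\max(0,1-t)$, the *value* of a module is
$$V(F)=\inf_{g\in\mathbb G_D}\mathbb E_S\,\ell\big(y\,g(F(x))\big)\in[0,1].$$
The end-to-end optimum over a class $\mathbb F$ of modules is $\inf_{F\in\mathbb F}V(F)$. Projecting each layer's weights onto the span of its training features changes no output on $S$ and increases no norm. So we may take the centers to be training activations, and $V(F)$ depends only on the labels and the matrix $(k(z_i,z_j))$.

We use the following standard facts (see Steinwart and Christmann, 2008, Chapter 4).

* **(G1)** $k(z,z')=\mathbb E_\omega e^{\mathrm i\langle\omega,z-z'\rangle}$ for a standard normal vector $\omega$.
* **(G2)** $\|\phi(z)\|=1$, the derivative $\phi'(z)$ has operator norm $1$, and second derivatives along unit vectors have norm $\sqrt3$. Hence $\|\phi(z')-\phi(z)-\phi'(z)(z'-z)\|\le\|z'-z\|^2$.
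* **(G3)** The functions $e^{-\|z\|^2/2}\prod_{j\in T}z_j$, for sets $T$ of coordinates, are orthonormal in $H$.

By (G3), the scalar map $h\mapsto Ahe^{-h^2/2}$ is a kernel layer of norm $A$. We call it an *amplifier*.

* **(G4)** If $|t|\le0.45A$, a chain of $j\ge0$ amplifiers maps $A^{-j}t$ to $\gamma t$ for some $\gamma\in[0.9,1]$.

Indeed, the inputs to the amplifiers are at most $|t|A^{-j},\dots,|t|A^{-1}$ in absolute value, so $1\ge\gamma\ge\exp(-0.51t^2/A^2)\ge0.9$.

## 3 Two Properties of the Upper Network

### 3.1 Model Complexity

The Rademacher complexity of a function class $\mathcal A$ at points $z_1,\dots,z_N$ is $\mathbb E\sup_{g\in\mathcal A}\frac1N\sum_i\zeta_ig(z_i)$, where the $\zeta_i$ are independent uniform signs. The complexity bounds of Duan et al. (2018) and Maurer (2014) for kernel networks depend on the widths. For matching upper and lower bounds, we need an estimate that loses neither a width nor a constant factor at each layer.

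**Proposition 3.1.** *There is an absolute constant $C_0\ge1$ such that the networks in $\mathbb G_D$ with zero output bias have Rademacher complexity at most $C_0\Lambda/\sqrt N$ at any $N$ points.*

### 3.2 Linearization

When the features have small variance in every direction, the upper network acts like a single kernel machine.

**Lemma 3.2.** *Let $\lambda$ be the largest eigenvalue of the covariance operator of $\phi(z)$ under $\mathbb E_S$. For every $g\in\mathbb G_D$ there is a kernel machine $\tilde g=\langle w,\phi(\cdot)\rangle+b$ with $\|w\|\le\Lambda$ and*
$$\mathbb E_S|g(z)-\tilde g(z)|\le2\Lambda^2\lambda/A.$$

## 4 Layer-Wise Learning with Objectives of Bounded Order

### 4.1 The Framework

Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,N\}$. Let $\mu_r(F)$ be the joint law of the matrix $(k(z_{i_s},z_{i_t}))_{s,t\le r}$ and the labels $(y_{i_s})_{s\le r}$.

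**Definition 4.1 (Order).** A *kernel objective* of order $r$ has the form $\Psi(\mu_r(F))$. An *additive objective* of order $r$ has the form
$$\sum_{I\subseteq\{1,\dots,N\},\ |I|\le r}\psi_I\big((z_i)_{i\in I}\big).$$
An *objective of order $r$* is the sum of one of each kind. The real-valued functions $\Psi$ and $\psi_I$ are arbitrary. They may depend on $S$, $A$, $D$ and $d$, but not on the class of modules.

The last restriction is necessary, since an objective that knew the class could name its best member as the target. The definition covers the usual proposals:

* Regression onto hidden targets, however they are computed from $S$, has order $1$.
* The similarity loss of Duan et al. (2018), the proxies of Duan et al. (2020), and kernel-target alignment (Cristianini et al., 2002) have order $2$.
* Centered alignment (Cortes et al., 2012) has order $3$.
* The expectation of any loss on batches of size $r$, such as the supervised contrastive loss (Khosla et al., 2020), has order $r$.

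An objective $J$ is *$\varepsilon$-optimal* on $S$ if, for every finite class $\mathbb F$ of modules of width $d$, every minimizer $F$ of $J$ over $\mathbb F$ satisfies $V(F)\le\min_{\mathbb F}V+\varepsilon$. Let $r^\star(\varepsilon)$ be the least $r$ such that an $\varepsilon$-optimal objective of order $r$ exists for every $S$ and $d$.

### 4.2 The Order Needed for Optimality

Define
$$J_r(F)=\mathbb E_{i_1,\dots,i_r}\ \inf_{g\in\mathbb G_D}\frac1r\sum_{s=1}^r\ell\big(y_{i_s}g(z_{i_s})\big).$$
This objective trains a new upper network on each batch and discards it. It is both a kernel objective and an additive objective of order $r$.

**Theorem 4.2.** *There are absolute constants $C,c>0$ such that the following hold for all $A\ge10$ and $D\ge1$.*

*(a) On every training set, $0\le V(F)-J_r(F)\le C\Lambda/\sqrt r$ for every module $F$.*

*(b) Let $\varepsilon,\delta\in(0,1)$. Suppose that either*
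$$r\le c\,\varepsilon^4\Lambda^2/A^6,\qquad\text{or}\qquad r\le\Lambda^{2-\delta}\ \text{ and }\ \Lambda\ge\Lambda_0(\varepsilon,\delta).$$
*Then there are a training set and a width for which every objective $J$ of order $r$ admits modules $F$ and $G$ with*
$$V(F)=0,\qquad V(G)\ge1-\varepsilon,\qquad J(G)\le J(F).$$
*Moreover, $\mu_r(F)=\mu_r(G)$, so a single pair defeats all kernel objectives of order $r$.*

Applying (b) to the class $\{F,G\}$, we obtain for every fixed tolerance $\varepsilon\in(0,1)$:
$$r^\star(\varepsilon)=\Lambda^{2-o(1)}\quad\text{as }\Lambda\to\infty,\qquad\qquad r^\star(\varepsilon)=\Theta(A^{2D})\quad\text{for fixed }A\text{ as }D\to\infty.$$
The first statement holds however $A$ and $D$ vary. The theorem also limits the use of hidden objectives to rank pre-trained modules, as proposed by Duan et al. (2020).

**Weight penalties.** The modules $F$ and $G$ can be taken to be linear maps of equal Frobenius norm. Weight decay on the module therefore does not separate them.

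**The regularized objective.** For $D=1$, Duan et al. (2018) minimize the hinge loss plus $\tau\|w\|_H$. Take $A=1/\tau$. In our construction, $F$ attains zero loss with $\tau\|w\|_H\to0$ as $\tau\to0$. For $G$, the objective is at least $1-\varepsilon$ when $\|w\|_H\le A$ and exceeds $1$ otherwise. Their setting thus requires order $\tau^{-2+o(1)}$.

**Cross-entropy.** Our good modules attain margin $3$. For the bad ones we find weights $\beta\in[0,1]$ with $\mathbb E_S\beta(1-yg)\ge1-\varepsilon$ for all $g\in\mathbb G_D$. Since $\log_2(1+e^{-t})\ge\max(0,1-t/(2\ln2))$, part (b) also holds for this loss, with $V(F)<0.08$ in place of $V(F)=0$.

### 4.3 Ordinary Layers and Ordinary Training

Theorem 4.2 lets an adversary choose the class and break ties. For kernel objectives in deep networks, neither freedom is needed.

Call a linear layer *sparsely connected* if each input coordinate feeds one prescribed unit through a trainable real weight. Write $F_\xi$ for the layer with weights $\xi$. By *gradient training of order $r$* we mean any procedure of the following kind.

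1. The initial weights are independent and symmetric about zero.
2. Each step uses the gradient of a differentiable loss. This loss is either a kernel objective of order $r$, or a function of the kernel matrix and labels of a fresh batch of $r$ independent uniform examples. A differentiable penalty that is even in each weight may be added.
3. The update rule commutes with changing the signs of coordinates, as gradient descent, momentum, RMSProp and Adam do.

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$ and $1\le r\le c\,\varepsilon^4\Lambda^2/A^6$. There are a training set and a sparsely connected linear layer with $\min_\xi V(F_\xi)=0$ such that, after any fixed number of steps of any gradient training of order $r$,*
$$\Pr\big[V(F_\xi)\ge1-\varepsilon\big]\ \ge\ 1-\exp\big(-A^{2D-2}/2\big).$$
*Also, every global minimizer of a kernel objective of order $r$ over this layer can be changed, by flipping signs of weights, into a global minimizer with value at least $1-\varepsilon$.*

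Since $V$ is an infimum, the conclusion holds however the upper layers are trained afterwards. The theorem applies in particular to the first stage of the layer-wise algorithm of Duan et al. (2018), which has order $2$.

The modules used so far have width polynomial in $\Lambda$. For additive objectives, the exponential order persists at width linear in the depth.

**Proposition 4.4.** *For $\varepsilon,\delta\in(0,1)$, $D\ge D_0(\varepsilon,\delta)$ and $r\le\Lambda^{2-\delta}$, there are a training set and a width $d\le C_\delta D\log A$ for which every additive objective $J$ of order $r$ admits modules with $V(F)=0$, $V(G)\ge1-\varepsilon$ and $J(G)\le J(F)$.*

### 4.4 Geometric Interpretation of the Constructions

We use two constructions. In each, any $r$ activations of a useless module can be moved rigidly onto equally labelled activations of a perfect one. No single motion does this for the whole training set.

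For deep networks, the labels are parities of triples of signed coordinates. Any small collection of triples can be made consistent with one assignment of signs by reflecting coordinates. In the good module all the triples are consistent, so the upper layers can project onto one direction, amplify, and read off the parity. In the bad module the signs are random, and Proposition 3.1 prevents the upper layers from fitting them.

That construction loses a factor $A^6$ and says nothing about a single kernel machine. For shallow networks we instead hide a secret in the leaves of a tree by recursive secret sharing. Separability is a linear feasibility problem, and we arrange for that problem to decode the secret. One value of the secret gives a separating hyperplane. The other gives a subpopulation, carrying almost all the mass, whose two class means nearly coincide. Lemma 3.2 extends the conclusion to any bounded depth.

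### 4.5 Can an auxiliary classifier avoid the bound?

Another common hidden objective is the best loss of an auxiliary head (Belilovsky et al., 2019; Nøkland and Eidnes, 2019). For a class $\mathcal A$ of heads, it is $V_{\mathcal A}(F)=\inf_{g\in\mathcal A}\mathbb E_S\,\ell(y\,g(F(x)))$. This need not have low order, but it is close to an objective that does.

**Corollary 4.5.** *Let $r$ and the training set be as in Theorem 4.2(b). Suppose that $\mathcal A$ has Rademacher complexity at most $K/\sqrt r$ at any $r$ points. Then there are modules with $V(F)=0$, $V(G)\ge1-\varepsilon$ and*
$$V_{\mathcal A}(G)\le V_{\mathcal A}(F)+2K/\sqrt r.$$

For $r=\lfloor\Lambda^{2-\delta}\rfloor$ and $K\le\Lambda^{1-\delta}$, the last term is $O(\Lambda^{-\delta/2})$. Whatever its architecture, a head that always separates perfect modules from useless ones by a fixed amount must be almost as complex as the layers it replaces.

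## 5 Related Works

The closest works are Duan et al. (2018, 2020), which prove optimality of pairwise training when ideal pairwise conditions can be met. Our hard classes do not meet those conditions, so their theorems are unaffected. Wu et al. (2020) construct layer-wise kernel networks that approach the ideal kernel on the training set as the depth grows.

Several works identify obstacles to local training. Baldi and Sadowski (2016) argue that information about the targets must reach the deep weights. Our objectives are given all the labels. Allen-Zhu and Li (2020) show how upper layers correct the features of lower ones. Barak et al. (2022) give a parity example in which layer-by-layer gradients vanish, and Wu et al. (2026) analyze representation collapse under Forward-Forward training. To our knowledge, no earlier work gives a matching lower bound for all hidden objectives of a given order.

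Kong and Valiant (2018) estimate the quality of the best linear predictor from low-order moments, under distributional assumptions. Blais et al. (2021) bound the number of samples needed to test linear separability. Sample lower bounds do not imply ours, since even a pairwise objective sees all $N$ examples.

Our proofs borrow several ideas. The duality between local indistinguishability and low-degree tests is developed by Bogdanov et al. (2016). Random parity constraints that look locally consistent appear in Bogdanov et al. (2002). The symmetries that make all members of a family congruent follow Cai, Fürer and Immerman (1992), and the tree iterates the scheme of Shamir (1979). Proposition 3.1 uses layer-by-layer peeling, as in Golowich et al. (2018). Fourier features are also combined with contraction, for a different hierarchy of kernels, in *Gaussian Kernel Ladders* (arXiv:2612.42374).

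## 6 Conclusion

We determined, up to a factor $\Lambda^{o(1)}$, the order a hidden objective needs to match end-to-end training for every hidden class. At a fixed layer norm, the bounds agree up to a constant. The required order is the batch size at which the upper layers can themselves be trained.

These are worst-case results for Gaussian kernel networks. As in Duan et al. (2018), the benchmark is the global optimum, and we make no claim about the convergence of BP. The results do not exclude guarantees for particular hidden classes, such as fully connected layers, or for structured data. They show that any guarantee for an objective of low order has to use such structure.

## Appendix: Proofs

We use three standard inequalities (Mohri et al., 2018).

* *Contraction.* Composing a class with $1$-Lipschitz real functions, one for each point, does not increase its Rademacher complexity.
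* *Symmetrization.* The expected supremum of a population mean minus a sample mean is at most twice the expected Rademacher complexity.
* *McDiarmid's inequality.* If changing one of $N$ independent arguments changes $X$ by at most $a$, then $\Pr[X>\mathbb EX+u]\le e^{-2u^2/(Na^2)}$.

### A.1 The upper network

**Proof of Proposition 3.1.** Let $\mathbb H_j$ be the set of vector-valued compositions of $j$ layers of norm at most $A$, where $\mathbb H_0$ contains only the identity. Put
$$R_j=\mathbb E\sup_{h\in\mathbb H_j}\Big\|\sum_i\zeta_i\phi(h(z_i))\Big\|.$$
Then $R_0\le\sqrt N$, and the complexity to be bounded is at most $AR_{D-1}/N$.

Fix $j$ and let $T=j+3$. For integers $s\ge1$ and the $T$ angles $\theta\in\{2\pi/T,\dots,2\pi\}$, define
$$X_{s,\theta}=\sup_{h\in\mathbb H_j,\ \|v\|\le s/T^2}\ \sum_i\zeta_i\cos\big(\langle v,\phi(h(z_i))\rangle+\theta\big).$$
Contraction gives $\mathbb EX_{s,\theta}\le sR_j/T^2$. Let
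$$Z=\sup_{s,\theta}\frac{(X_{s,\theta}-\mathbb EX_{s,\theta})_+}{\sqrt{\ln(eTs)}}.$$
For $u\ge2$, McDiarmid's inequality and a union bound give
$$\Pr[Z>u\sqrt N]\le\sum_{s\ge1}T(eTs)^{-u^2/2}\le e^{-u^2/2}.$$
Hence $\mathbb EZ\le3\sqrt N$.

Any complex number can be rotated by one of the $T$ angles so that its real part is at least $\cos(\pi/T)$ times its modulus. Taking $s=\lfloor T^2\|v\|\rfloor+1$, we get, for all $v$ and all $h\in\mathbb H_j$,
$$\cos\frac\pi T\cdot\Big|\sum_i\zeta_ie^{\mathrm i\langle v,\phi(h(z_i))\rangle}\Big|\le(\|v\|+T^{-2})R_j+Z\sqrt{\ln\big(eT^3(1+\|v\|)\big)}.\tag{1}$$

Now let $h'=W\phi(h)+b$. By (G1),
$$\Big\|\sum_i\zeta_i\phi(h'(z_i))\Big\|^2=\mathbb E_\omega\Big|\sum_i\zeta_ie^{\mathrm i\langle W^*\omega,\phi(h(z_i))\rangle}\Big|^2,$$
and $\mathbb E_\omega\|W^*\omega\|^2\le A^2$. Apply (1) with $v=W^*\omega$ and take $L^2$ norms in $\omega$. The inequalities of Minkowski and Jensen give
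$$\cos\frac\pi T\cdot R_{j+1}\le(A+T^{-2})R_j+3\sqrt{N\ln\big(eT^3(1+A)\big)}.$$
Thus $a_j=R_j/(A^j\sqrt N)$ satisfies
$$a_{j+1}\le\frac{1+T^{-2}}{\cos(\pi/T)}\Big(a_j+3A^{-j-1}\sqrt{\ln\big(eT^3(1+A)\big)}\Big).$$
The prefactors have a finite product over $j\ge0$. The added terms have a sum bounded uniformly in $A\ge10$. So $a_j$ is bounded by an absolute constant. ∎

**Proof of Lemma 3.2.** Let $h_j$ be the output of the first $j$ layers. Put $c_1=\mathbb E_Sh_1$ and $c_{j+1}=W_{j+1}\phi(c_j)+b_{j+1}$. Then
$$\|h_j-c_j\|\le A^{j-1}\|h_1-c_1\|,\qquad\mathbb E_S\|h_1-c_1\|^2\le A^2\lambda.$$
Define $\tilde h_1=h_1$ and $\tilde h_{j+1}=c_{j+1}+W_{j+1}\phi'(c_j)(\tilde h_j-c_j)$. Then $\tilde g=\tilde h_D$ is affine in $\phi(z)$, with weight norm at most $\Lambda$. By (G2),
$$\|h_{j+1}-\tilde h_{j+1}\|\le A\|h_j-\tilde h_j\|+A\|h_j-c_j\|^2.$$
Therefore $\mathbb E_S|g-\tilde g|\le\sum_{j=1}^{D-1}A^{D-j}A^{2j}\lambda\le2\Lambda^2\lambda/A$. ∎

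**Proof of Theorem 4.2(a) and Corollary 4.5.** Define $J_{\mathcal A,r}$ like $J_r$, with $\mathcal A$ in place of $\mathbb G_D$. It is additive of order $r$. Exchanging the infimum and the expectation gives $J_{\mathcal A,r}\le V_{\mathcal A}$. If $\mathcal A$ has complexity at most $K/\sqrt r$, symmetrization and contraction give
$$0\le V_{\mathcal A}-J_{\mathcal A,r}\le2K/\sqrt r.\tag{2}$$

For $\mathbb G_D$, the output without its bias lies in $[-A,A]$. Clipping the bias to $[-A-1,A+1]$ therefore increases no example's loss. By Proposition 3.1 we may take $K=C_0\Lambda+A+1$, which proves (a).

For the corollary, apply Theorem 4.2(b), proved below, to $J_{\mathcal A,r}$, and use (2). ∎

### A.2 Twin families

Modules $F$ and $F'$ are *congruent* if $F'(x_{\pi(i)})=UF(x_i)$ for all $i$, for some orthogonal map $U$ and some label-preserving permutation $\pi$. Congruent modules have the same $V$ and the same $\mu_r$.

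Two finite families $\mathcal P,\mathcal Q$ of modules are *$r$-twins* if:

* **(T1)** the activations of any $r$ or fewer examples have the same joint law under a uniform member of $\mathcal P$ as under a uniform member of $\mathcal Q$;
* **(T2)** any two members of the same family are congruent.

**Lemma A.1.** *For $r$-twins, all members of $\mathcal P\cup\mathcal Q$ have the same $\mu_r$. For every objective $J$ of order $r$, there are $F\in\mathcal P$ and $G\in\mathcal Q$ with $J(G)\le J(F)$. For additive $J$, this last conclusion needs only (T1).*

*Proof.* By (T2), $\mu_r$ is constant on each family. By (T1), its averages over the two families agree. Each $\psi_I$ also has equal averages, by (T1). Hence $J$ has equal averages, and $\min_{\mathcal Q}J\le\max_{\mathcal P}J$. ∎

To prove Theorem 4.2(b), it suffices to construct $r$-twins with one member of $\mathcal P$ of value $0$ and one member of $\mathcal Q$ of value at least $1-\varepsilon$.

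### A.3 Deep networks

We take $c<1$, so the condition $1\le r\le c\varepsilon^4\Lambda^2/A^6$ implies $D\ge4$. Let
$$M=\big\lceil(2C_0\Lambda/\varepsilon)^2\big\rceil.$$
Take three disjoint groups of $n$ variables, with $n$ to be chosen. A *clause* $c$ consists of one variable $v_j(c)$ from each group $j=1,2,3$. (Within this subsection, $c$ as an index always denotes a clause.)

**Claim 1.** *If $r\le n^3/(30M^2)$, there is a list of $M$ clauses in which any $r$ or fewer have linearly independent incidence vectors over $\mathbb F_2$.*

*Proof.* Draw the clauses independently and uniformly. A given set of $t$ clauses sums to zero only if $t$ is even and, in each group, the $t$ draws can be matched into equal pairs. This has probability at most $((t-1)!!\,n^{-t/2})^3\le(t/n)^{3t/2}$. The expected number of nonempty such sets with $t\le r$ is at most
$$\sum_{\substack{2\le t\le r\\ t\text{ even}}}\Big(\frac{eM}t\Big)^t\Big(\frac tn\Big)^{3t/2}=\sum_{\substack{2\le t\le r\\ t\text{ even}}}\Big(\frac{e^2M^2t}{n^3}\Big)^{t/2}\le\sum_{j\ge1}4^{-j}<1.\qquad∎$$

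Fix such a list. Let $\mathcal C\subseteq\{\pm1\}^M$ be the group of vectors $(s_{v_1(c)}s_{v_2(c)}s_{v_3(c)})_c$ with $s\in\{\pm1\}^{3n}$. By Claim 1, a uniform element of any coset of $\mathcal C$ is uniform on any $r$ coordinates.

The training set has one example for each clause $c$ and each $a\in\{\pm1\}^3$:
$$x_{c,a}=\sum_{j=1}^3a_je_{c,j}\in\mathbb R^{3M},\qquad y_{c,a}=a_1a_2a_3.$$
For a module $F$ and $\chi\in\{\pm1\}^M$, define $F^\chi(x_{c,a})=F(x_{c,(\chi_ca_1,a_2,a_3)})$.

**Claim 2.** *For any fixed module $F$ and uniform $\chi$,*
$$\Pr[V(F^\chi)<1-\varepsilon]\le\exp(-A^{2D-2}/2).$$

*Proof.* For every $g\in\mathbb G_D$,
$$\mathbb E_S\,y\,g(F^\chi(x))=\frac18\sum_aa_1a_2a_3\cdot\frac1M\sum_c\chi_c\,g(F(x_{c,a})).$$
The output bias cancels, so we may set it to zero, and then $|g|\le A$. Let $\Phi(\chi)$ be the supremum of this expression over $g$. Proposition 3.1, applied for each $a$, gives $\mathbb E\Phi\le C_0\Lambda/\sqrt M\le\varepsilon/2$.

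Changing one $\chi_c$ changes $\Phi$ by at most $2A/M$. Hence
$$\Pr[\Phi>\varepsilon]\le e^{-M\varepsilon^2/(8A^2)}\le e^{-A^{2D-2}/2}.$$
Finally, $\ell(t)\ge1-t$ gives $V(F^\chi)\ge1-\Phi(\chi)$. ∎

**Claim 3.** *Suppose that a scalar kernel layer of norm at most $A$ maps each activation of $F$ to $1.5A^{2-D}(a_1'+a_2'+a_3')$, where the $a_j'$ are signs whose product is the label. Then $V(F)=0$, with margin $3$.*

*Proof.* Apply $D-2$ amplifiers. By (G4), the outputs take at most four values, of the form $\pm t_1,\pm t_3$ with $t_1\in[1.35,1.5]$ and $t_3\in[4.05,4.5]$. The output determines the label.

These four points are at mutual distance at least $2.5$. Their kernel matrix therefore has smallest eigenvalue at least $1-3e^{-3.125}>1/2$. A kernel machine taking the prescribed values $\pm3$ at them exists with norm at most $3\sqrt8<A$. Use it as the last layer. ∎

**Proof of Theorem 4.2(b) under the first condition.** Take $n=\lfloor A^{2D-2}/60\rfloor$. Then $n^3/(30M^2)$ is at least an absolute constant times $\varepsilon^4\Lambda^2/A^6$, so Claim 1 applies when the constant in the theorem is small enough. For $\xi\in\mathbb R^{M\times3}$, let $F_\xi$ be the sparsely connected linear layer
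$$F_\xi(x_{c,a})=\sum_{j=1}^3\xi_{c,j}\,a_j\,e_{v_j(c)}\in\mathbb R^{3n}.$$
Then $F_\xi^\chi=F_{\chi\xi}$, where $\chi\xi$ is obtained by multiplying each $\xi_{c,1}$ by $\chi_c$.

Let $\xi^*$ have all entries $1/\sqrt3$, so that its activations are unit vectors. By (G3), the layer
$$z\mapsto1.5\sqrt{3e}\,A^{2-D}e^{-\|z\|^2/2}\sum_vz_v$$
has norm $4.5\sqrt{en}\,A^{2-D}\le A$. It meets the hypothesis of Claim 3 with $a'=a$. Hence $V(F_{\xi^*})=0$. By Claim 2, some $\chi^*$ has $V(F_{\chi^*\xi^*})\ge1-\varepsilon$.

For $\xi\in\{\pm1/\sqrt3\}^{M\times3}$, let $\operatorname{par}(\xi)_c$ be the sign of $\xi_{c,1}\xi_{c,2}\xi_{c,3}$. Define
$$\mathcal P=\{F_\xi:\operatorname{par}(\xi)\in\mathcal C\},\qquad\mathcal Q=\{F_\xi:\operatorname{par}(\xi)\in\chi^*\mathcal C\}.$$
In each family, any $r$ rows of $\xi$ are jointly uniform. This gives (T1).

For (T2), let $F_\xi$ and $F_{\xi'}$ belong to the same family. Then $\operatorname{par}(\xi)\operatorname{par}(\xi')$ is the element of $\mathcal C$ generated by some $s$. Set $\pi_{c,j}=s_{v_j(c)}\xi'_{c,j}/\xi_{c,j}$. These signs satisfy $\pi_{c,1}\pi_{c,2}\pi_{c,3}=1$, and
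$$\operatorname{diag}(s)F_{\xi'}(x_{c,a})=F_\xi(x_{c,\pi_ca}),$$
where $\pi_ca$ is the coordinatewise product. The map $a\mapsto\pi_ca$ preserves labels, so the modules are congruent. Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.3.** Use the same training set and the layer $F_\xi$, now with arbitrary real weights. We have shown that $V(F_{\xi^*})=0$.

Fix $\chi$, and let $\mathcal B$ be a batch of $r$ independent uniform examples. Condition on its sequence of clauses. By Claim 1 there is an $s$, depending only on $\chi$ and these clauses, with $s_{v_1(c)}s_{v_2(c)}s_{v_3(c)}=\chi_c$ for every clause in the batch. Put $\pi_c=(\chi_cs_{v_1(c)},s_{v_2(c)},s_{v_3(c)})$. Its entries have product $1$, and for every real $\xi$,
$$\operatorname{diag}(s)F_{\chi\xi}(x_{c,a})=F_\xi(x_{c,\pi_ca}).$$
Let $\mathcal B'$ be obtained from $\mathcal B$ by replacing each $(c,a)$ with $(c,\pi_ca)$. Then $\mathcal B'$ has the same law and the same labels as $\mathcal B$. For all $\xi$ simultaneously, the kernel matrix of $F_{\chi\xi}$ on $\mathcal B$ equals that of $F_\xi$ on $\mathcal B'$.

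It follows that $\mu_r(F_{\chi\xi})=\mu_r(F_\xi)$. Together with Claim 2, this proves the statement about global minimizers.

It also follows that the loss $\mathcal L$ used in a training step satisfies $\mathcal L_{\mathcal B}(\chi\xi)=\mathcal L_{\mathcal B'}(\xi)$. Hence $\nabla\mathcal L_{\mathcal B}(\chi\xi)=\chi\nabla\mathcal L_{\mathcal B'}(\xi)$. The same holds for a kernel objective, with no batch. By induction, the run from $\chi\xi_0$ on batches $\mathcal B_1,\mathcal B_2,\dots$ is the image under $\chi$ of the run from $\xi_0$ on $\mathcal B_1',\mathcal B_2',\dots$.

Since $\chi\xi_0$ and $\xi_0$ have the same law, the law of the trained weights $\xi$ is invariant under every $\chi$. Thus $\xi$ has the law of $\chi\xi$ for an independent uniform $\chi$. Apply Claim 2 conditionally on $\xi$. ∎

**Proof of Proposition 4.4.** Choose an integer $p$ with $\kappa=3/(3+\ln p)\le\delta/24$. Let $\nu$ be the largest integer with $7(e^3p)^\nu\le A^{2D-2}$, and take $n=p^\nu$. For large $D$ we have $\nu\ge1$ and $n\ge c_\delta A^{(2D-2)(1-\kappa)}$. Hence
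$$\frac{n^3}{30M^2}\ge c_\delta'\,\varepsilon^4\Lambda^{6(1-\kappa)(1-1/D)-4}\ge\Lambda^{2-\delta}$$
for $D\ge D_0(\varepsilon,\delta)$, so Claim 1 applies.

Identify the variables in each group with words of length $\nu$ over $p$ letters. Encode a variable with a sign by concatenating the one-hot vectors of its letters and multiplying the first of these vectors by the sign. Let $F(x_{c,a})$ be the concatenation of the encodings of $(v_j(c),a_j)$ for $j=1,2,3$. The width is $3p\nu\le C_\delta D\log A$, and every activation has squared norm $3\nu$.

For a variable $v$, let $m_v(z)$ be the product of the $\nu$ coordinates that correspond to its letters, in the block of its group. On an activation, $m_v$ vanishes unless $v$ occurs in the clause. If it does occur, $m_v$ equals its encoded sign.

Let $\chi\in\mathcal C$ be generated by $s$. The layer
$$z\mapsto1.5\,e^{3\nu/2}A^{2-D}e^{-\|z\|^2/2}\sum_vs_vm_v(z)$$
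has norm $\sqrt{6.75(e^3p)^\nu}\,A^{2-D}\le A$ by (G3). On $F^\chi$ it meets the hypothesis of Claim 3 with $a'=(s_{v_1(c)}\chi_ca_1,\ s_{v_2(c)}a_2,\ s_{v_3(c)}a_3)$. So $V(F^\chi)=0$ for every $\chi\in\mathcal C$.

Since $n\le A^{2D-2}/7$, we have $|\mathcal C|e^{-A^{2D-2}/2}\le2^{3n}e^{-A^{2D-2}/2}<1$. By Claim 2 and a union bound, some coset of $\mathcal C$ consists entirely of vectors $\chi$ with $V(F^\chi)\ge1-\varepsilon$. The families indexed by $\mathcal C$ and by this coset satisfy (T1). Apply Lemma A.1. ∎

### A.4 Shallow networks

**Proof of Theorem 4.2(b) under the second condition.** If $D\ge7/\delta$, then $A^6\le\Lambda^{6\delta/7}$, and the first condition holds for large $\Lambda$. We may therefore assume that
$$A\ge\Lambda^{\delta/7}.$$

**Parameters.** Choose an odd prime $q$, with $m=q-1$, so large that
$$\frac{\ln(m/2)}{\ln(81\sqrt m)}>2-\delta,\qquad\frac{\ln81}{\ln(81\sqrt m)}\le\frac\delta8.$$
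Let $Q=q^{m/2+1}$ be the number of polynomials over $\mathbb F_q$ of degree at most $m/2$. All polynomials below are of this kind. Put
$$L=\Big\lfloor\frac{\ln\Lambda}{\ln(81\sqrt m)}\Big\rfloor,\qquad n=m^L,\qquad B=3^L,\qquad\rho=\frac{B^2\sqrt n}\Lambda,\qquad n'=\Big\lceil\frac n{\rho^4}\Big\rceil,$$
$$\theta=\frac1{\lceil2/\varepsilon\rceil},\qquad\eta=\frac\theta{(L+1)Q},\qquad\Gamma=2^L\Big(L+1+\frac1\eta\Big).$$
Then $B^4\sqrt n\le\Lambda$, so $\rho\le B^{-2}$. Also $B^4\le\Lambda^{\delta/8}$, so $B^4/A\to0$ as $\Lambda\to\infty$. For $\Lambda\ge\Lambda_0(\varepsilon,\delta)$ we therefore have
$$r\le(m/2)^L,\qquad2\sqrt{(L+1)q}\,\Gamma\le B,\qquad4\le B\le A/10,\qquad\frac4{B^2}+\frac{10B^4}A\le\frac\varepsilon2.\tag{3}$$

**Sharings.** Take the complete $m$-ary tree of height $L$, with root $o$. The children of a node $v$ are written $vj$, for nonzero $j\in\mathbb F_q$. Let $t(v)$ be the height of $v$, so that there are $n/m^t$ nodes of height $t$.

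A *sharing* $\sigma$ assigns an element of $\mathbb F_q$ to each node in such a way that every internal node $v$ has a polynomial $P_v^\sigma$ with
$$P_v^\sigma(0)=\sigma(v),\qquad P_v^\sigma(j)=\sigma(vj)\quad(j\ne0).$$
This polynomial is unique. The sharings form a vector space.

**The modules.** Take orthonormal vectors $e_{v,a}$, for nodes $v$ and $a\in\mathbb F_q$, and further orthonormal vectors $e_1',\dots,e_{n'}'$ orthogonal to them. Write $\tilde e_{v,a}=m^{-t(v)/2}e_{v,a}$. There are three kinds of *constraints* $\iota$, each with a vector $u_\iota$:

| Constraint | Vector |
|---|---|
| a leaf $v$ | $-\tilde e_{v,\sigma(v)}$ |
| a gate $(v,P)$, with $v$ internal and $P$ a polynomial | $\frac1m\sum_{j\ne0}\tilde e_{vj,P(j)}-\tilde e_{v,P(0)}$ |
| the goal | $\eta\,\tilde e_{o,0}$ |

All these vectors have squared norm at most $2$. Only those of the leaves depend on $\sigma$.

Draw a constraint as follows. With probability $1-\theta$, take the goal. Otherwise choose a uniform height in $\{0,\dots,L\}$, then a uniform node of that height, and then, if the node is internal, a uniform polynomial. An example consists of this constraint $\iota$, an independent uniform index $j\le n'$, and an independent uniform label $y$.

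All the probabilities are rational, so repetition turns this distribution into a finite training set. We give its members distinct one-hot inputs, which makes every module linear. Define
$$F_\sigma(\iota,j,y)=y\rho\,u_\iota+\sqrt{1-\rho^2\|u_\iota\|^2}\;e_j'.$$
Every activation is a unit vector. Let $\mathcal P=\{F_\sigma:\sigma(o)=1\}$ and $\mathcal Q=\{F_\sigma:\sigma(o)=0\}$.

**Claim 4.** *$\mathcal P$ and $\mathcal Q$ are $r$-twins.*

*Proof.* We first show that, for any set $T$ of fewer than $(m/2+1)^L$ leaves, some sharing equals $1$ at the root and vanishes on $T$. This is trivial for $L=0$. For $L\ge1$, at most $m/2$ children of the root have at least $(m/2+1)^{L-1}$ leaves of $T$ below them. Choose a polynomial $P$ that vanishes at these children and has $P(0)=1$. Use the zero sharing below them. Below each other child $j$, use $P(j)$ times the sharing supplied by induction.

The activations of $r$ examples depend on at most $r\le(m/2)^L$ leaves. Adding the sharing just constructed is a bijection from $\mathcal Q$ to $\mathcal P$ that preserves these activations. This proves (T1).

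For (T2), let $\sigma(o)=\sigma'(o)$ and put $\Delta=\sigma'-\sigma$. Consider the orthogonal map that sends $e_{v,a}$ to $e_{v,a+\Delta(v)}$ and fixes each $e_j'$. It takes each leaf vector of $\sigma$ to the corresponding leaf vector of $\sigma'$. It takes the vector of the gate $(v,P)$ to that of $(v,P+P_v^\Delta)$, and it fixes the goal vector. This permutation of the constraints preserves their probabilities, so $F_\sigma$ and $F_{\sigma'}$ are congruent. ∎

**Claim 5.** *If $\sigma(o)=1$, then $V(F_\sigma)=0$, with margin $3$.*

*Proof.* Define
$$\alpha_{v,a}=-(t(v)+1)+\Gamma\,2^{-t(v)}\,\mathbf 1[a\ne\sigma(v)],\qquad w=\sum_{v,a}\alpha_{v,a}\,m^{t(v)/2}e_{v,a}.$$
Then $\langle w,\tilde e_{v,a}\rangle=\alpha_{v,a}$ and $|\alpha_{v,a}|\le\Gamma$.

For a leaf, $\langle w,u_\iota\rangle=1$. For the goal, $\langle w,u_\iota\rangle=\eta(\Gamma2^{-L}-L-1)=1$. For a gate $(v,P)$ of height $t$,
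$$\langle w,u_\iota\rangle=1+\Gamma2^{-t}\Big(\frac2m\,\#\{j\ne0:P(j)\ne\sigma(vj)\}-\mathbf 1[P(0)\ne\sigma(v)]\Big).$$
If $P(0)\ne\sigma(v)$, then $P\ne P_v^\sigma$, so these polynomials agree at no more than $m/2$ points. The bracket is therefore always nonnegative. By (3),
$$1\le\langle w,u_\iota\rangle\le2\Gamma\le B,\qquad\|w\|^2\le(L+1)qn\Gamma^2\le B^2n/4.$$

Let $f(z)=\sqrt e\,\rho^{-1}\langle w,z\rangle e^{-\|z\|^2/2}$. By (G3), $\|f\|_H\le B\sqrt n/\rho=\Lambda/B$. On every example, $yf(z)=\langle w,u_\iota\rangle\in[1,B]$.

Use $4A^{1-D}f$ as the first layer. Its norm is at most $4A/B\le A$. Follow it with $D-1$ amplifiers. Since $4B\le0.45A$, (G4) gives margin at least $3.6$. ∎

**Claim 6.** *For every constraint $\iota$ and a random constraint $\iota'$, we have $\mathbb E|\langle u_\iota,u_{\iota'}\rangle|\le4/n$.*

*Proof.* Write $u_\iota=\sum c_{v,a}\tilde e_{v,a}$ and $u_{\iota'}=\sum c'_{v,a}\tilde e_{v,a}$. Then $\sum|c_{v,a}|\le2$.

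Fix a node $v$ of height $t$. The leaf or gate constraints at $v$ have total probability at most $m^t/n$, and a coefficient of size $1$ at $v$. The gates at its parent have total probability at most $m^{t+1}/n$, and a coefficient $1/m$ at $v$. The root has no parent, but the goal contributes at most $1=m^L/n$ there. Hence $\mathbb E|c'_{v,a}|\le2m^t/n$, and
$$\mathbb E|\langle u_\iota,u_{\iota'}\rangle|\le\sum_{v,a}|c_{v,a}|\,m^{-t(v)}\,\mathbb E|c'_{v,a}|\le4/n.\qquad∎$$

**Claim 7.** *If $\sigma(o)=0$, then $V(F_\sigma)\ge1-\varepsilon$.*

*Proof.* Give each constraint a weight $\beta\in[0,1]$. The goal has weight $1$, each leaf has weight $(1-\theta)/Q$, each gate $(v,P_v^\sigma)$ has weight $1-\theta$, and all other gates have weight $0$. Then $\mathbb E_S\beta\ge1-\theta$ and $\mathbb E_S\beta y=0$.

Let $\bar e_t$ be the average of $\tilde e_{v,\sigma(v)}$ over the nodes of height $t$. The leaf vectors average to $-\bar e_0$. The vectors of the gates $(v,P_v^\sigma)$ of height $t$ average to $\bar e_{t-1}-\bar e_t$. Since $\bar e_L=\tilde e_{o,0}$,
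$$\mathbb E_S\beta u=(1-\theta)\eta\Big(\tilde e_{o,0}-\bar e_0+\sum_{t=1}^L(\bar e_{t-1}-\bar e_t)\Big)=0.\tag{4}$$

We next transfer (4) to the feature space. Take two independent examples, and mark the second with primes. Put $\gamma=\rho^2\langle u,u'\rangle$, and let $s,s'\in[0,1]$ be the coefficients of their padding vectors. For unit vectors, $k(z,z')=e^{-1}e^{\langle z,z'\rangle}$. Averaging over the labels and the padding indices gives
$$\big\|\mathbb E_S\beta y\phi(z)\big\|^2=e^{-1}\,\mathbb E\Big[\beta\beta'\sinh(\gamma)\Big(1+\frac{e^{ss'}-1}{n'}\Big)\Big].$$
By (4), $\mathbb E\beta\beta'\gamma=0$. Since $|\gamma|\le2\rho^2\le1$, we have $|\sinh\gamma-\gamma|\le4\rho^4|\gamma|$ and $|\sinh\gamma|\le2|\gamma|$. Claim 6 gives $\mathbb E|\gamma|\le4\rho^2/n$. Therefore
$$\big\|\mathbb E_S\beta y\phi(z)\big\|^2\le e^{-1}\Big(4\rho^4+\frac4{n'}\Big)\frac{4\rho^2}n\le\frac{16\rho^6}n.$$
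Using $\Lambda\rho=B^2\sqrt n$ and $\rho\le B^{-2}$, we obtain
$$\Lambda\big\|\mathbb E_S\beta y\phi(z)\big\|\le4B^2\rho^2\le4/B^2.\tag{5}$$

It remains to bound the eigenvalue $\lambda$ in Lemma 3.2. The covariance of $\phi(z)$ is dominated by the second-moment operator of $\phi(z)-e^{-1/2}\phi(0)$. The Gram matrix of these vectors has entries $e^{-1}(e^{\langle z,z'\rangle}-1)$, which are at most $|\langle z,z'\rangle|$ in absolute value. Bounding its largest eigenvalue by its largest absolute row sum, and using Claim 6, we get
$$\lambda\le\max_z\mathbb E_{z'}|\langle z,z'\rangle|\le\frac{4\rho^2}n+\frac1{n'}\le\frac{5\rho^2}n.$$
By Lemma 3.2, every $g\in\mathbb G_D$ is within mean absolute distance $10B^4/A$ of a kernel machine $\tilde g$ with weight norm at most $\Lambda$.

Finally, $\ell(t)\ge\beta(1-t)$ for $\beta\in[0,1]$, and the bias of $\tilde g$ cancels because $\mathbb E_S\beta y=0$. By (5) and (3),
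$$\mathbb E_S\ell(yg)\ \ge\ \mathbb E_S\beta-\mathbb E_S\beta y\tilde g-\mathbb E_S|g-\tilde g|\ \ge\ 1-\theta-\frac4{B^2}-\frac{10B^4}A\ \ge\ 1-\varepsilon.\qquad∎$$

Claims 4, 5 and 7, together with Lemma A.1, complete the proof of Theorem 4.2(b). ∎
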